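# A short convergence proof for the decomposition-based outer approximation algorithm with regular projections

Claude

*Autonomous unpublished manuscript*

**Abstract** Muts, Nowak and Hendrix showed that their Decomposition-based Outer Approximation Algorithm (DECOA) for convex mixed-integer nonlinear programming (MINLP) with bounded variables either stops at a global optimum or has a subsequence of iterates converging to one. Their proof uses exact solutions of the master and projection problems and, tacitly, the existence of KKT multipliers for the projections. Under the same hypotheses, we derive the theorem from one comparison of distances: an iterate is at least as close to its projection as to any cluster point. If every block has a Slater point, the proof needs neither multipliers nor an inner product, and works for projections in any norm. An example shows that regularity cannot be omitted.

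**Keywords** Convex MINLP · Outer approximation · Projection · Convergence · DECOA

## 1 Introduction

A convex MINLP problem combines integer variables with convex nonlinear constraints. Outer approximation (OA) methods replace these constraints by a growing list of linear cuts. DECOA, introduced by Muts, Nowak and Hendrix [10], obtains its cuts by projecting the current solution, block by block, onto the relaxed local feasible sets and linearizing the constraints that are active there. This paper gives a short proof of the two convergence theorems of [10].

### 1.1 Known convergence proofs

#### 1.1.1 Cutting plane methods

Passing to a cluster point in a nested sequence of relaxations goes back to Cheney and Goldstein [2] and Kelley [7]. Eaves and Zangwill [4] developed a general theory. The supporting hyperplane method was analysed by Veinott [13] and, for MINLP, by Kronqvist et al. [8]. Serrano et al. [11] reduced its convergence to Kelley's theorem by means of a gauge function. That reduction concerns cuts found by line search.

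#### 1.1.2 Projection methods

The closest classical result is the convergence of outer approximation by projection, see Horst and Tuy [6]. One can obtain it by applying Kelley's theorem to the Euclidean distance function, whose subgradient cut at a point $x$ with projection $y$ is $(x-y)^T(u-y)\le 0$. DECOA does not add this cut. To follow this route, one must also show that the cuts of the active constraints imply it, which is done with the Karush–Kuhn–Tucker (KKT) theorem, as in the analysis of the feasibility pump by Bonami et al. [1].

The proof in [10] adapts [8] and consists of five lemmas. They treat finite termination, separation of the current iterate, existence of a convergent subsequence of distinct points, feasibility of its limit, and optimality. The feasibility step combines the KKT conditions with an expansion of the squared distance between consecutive terms of the subsequence.

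### 1.2 The new proof approach

We compare each iterate directly with a cluster point. A cluster point satisfies every cut ever generated. If it were closer to an iterate than the projection is, then a short step from the projection, aimed almost at the cluster point, would give a better projection. Hence the projections approach the cluster point together with the iterates, and the cluster point is feasible.

With a Slater point, this is the whole argument. It dispenses with the separation lemma, the distinctness of the iterates, the Euclidean identity, subgradients of the distance function, and the theorems of KKT and Kelley. If only the multipliers used in [10] are available, a three-line computation replaces the short step.

The ingredients are classical, and our contribution is the shorter route. Lemma 1 below is an instance of a basic principle of OA: under a constraint qualification, linearizing the constraints at a minimizer preserves that minimizer [3,5], see also [12, Lemma 6]. Tilting a direction towards a Slater point is the textbook way to verify Abadie's constraint qualification.

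### 1.3 Outline of the paper

Sections 2 and 3 recall the problem and the algorithms. Section 4 contains the complete convergence proof. Section 5, which that proof does not use, examines how much regularity is needed. Section 6 concludes.

## 2 Block-separable MINLP

As in [10], the variables $x\in\mathbb R^n$ are split into finitely many blocks $x_k\in\mathbb R^{n_k}$, $k\in K$, and the problem is

$$\min\ c^Tx\quad\text{s.t.}\quad x\in P,\quad x_k\in G_k\cap P_k\cap Y_k,\ k\in K. \tag{1}$$

Here $P$ and $P_k$ are polytopes, described by linear inequalities that include finite variable bounds. The set $Y_k$ requires certain coordinates to be integers, and

$$G_k=\{u\in\mathbb R^{n_k}: g_{kj}(u)\le 0,\ j=1,\dots,m_k\}.$$

Each $g_{kj}$ is convex and continuously differentiable on the box given by the bounds of block $k$.

Put $Y=\prod_k Y_k$ and $C_k=G_k\cap P_k$. The sets $C_k$ are compact and convex. We take them to be nonempty, so that projections exist. Let $F$ be the feasible set of (1) and $v^*$ its optimal value, with $v^*=+\infty$ if $F=\emptyset$.

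## 3 DECOA

### 3.1 OA master problem

The *cuts at* a point $y\in C_k$ are the linearizations of the nonlinear constraints active at $y$. They define the polytope

$$Q_k(y)=\{u\in P_k:\ \nabla g_{kj}(y)^T(u-y)\le 0\ \text{ for all } j \text{ with } g_{kj}(y)=0\}.$$

By convexity,

$$\nabla g_{kj}(y)^T(u-y)\le g_{kj}(u)\qquad\text{if } g_{kj}(y)=0 \text{ and } u\in P_k, \tag{2}$$

so $C_k\subseteq Q_k(y)$. The *master problem* of iteration $p$ minimizes $c^Tx$ over the set $M^p$ of points satisfying the linear constraints, the integrality constraints and all cuts added so far.

### 3.2 Basic DECOA

For a point $x\in\mathbb R^{n_k}$, the *projection sub-problem* of block $k$ is

$$\min\ \|u-x\|^2\quad\text{s.t.}\quad u\in C_k. \tag{3}$$

The norm is Euclidean unless stated otherwise.

**Algorithm 1** (Basic DECOA, [10, Algorithm 1]). Start without cuts. For $p=1,2,\dots$:

1. If $M^p=\emptyset$, stop. Otherwise compute a solution $x^p$ of the master problem.
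2. If $x^p\in F$, stop.
3. For each $k\in K$, solve (3) for $x=x_k^p$ and add the cuts at its solution $y_k^p$.

Step 2 is the stopping rule used in the proof of [10, Theorem 1].

### 3.3 The LP phase and the MIP phase

The full algorithm generates further cuts in an initial LP phase and by NLP, line search and fix-and-refine procedures. These cuts are linearizations of the convex functions $g_{kj}$, so they hold on $F$. Nothing else about them matters here. As is implicit in [10], each call of these procedures is assumed to terminate.

**Algorithm 2** (Full DECOA, [10, Algorithm 3]). Fix $\varepsilon\ge0$. Run the LP phase and compute a master solution $x^1$. For $p=1,2,\dots$:

1. Solve the NLP obtained from (1) by fixing the integer variables at their values in $x^p$. Let $\overline v$ be the value of the best feasible point found so far, or $+\infty$ if there is none. If $\overline v$ has improved and $\overline v-c^Tx^p\le\varepsilon$, return that point.
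2. Perform step 3 of Algorithm 1 and add the further cuts.
3. Compute a master solution $x^{p+1}$. If $\overline v-c^Tx^{p+1}\le\varepsilon$, return the best feasible point.

The algorithm also stops if a master problem is infeasible. The gap tests in [10] are strict. We write $\le$ to include exact termination at $\varepsilon=0$, and the proof below applies to either form.

In both algorithms the sets $M^p$ are compact and, by construction,

$$F\subseteq M^{p+1}\subseteq M^p\subseteq P\cap Y,\qquad M^{p+1}\subseteq\prod_{k\in K}Q_k(y_k^p). \tag{4}$$

## 4 Proof of convergence

As in [10], master and projection problems are solved exactly. Call sub-problem (3), with solution $y$, *regular* if at least one of the following holds.

**(a)** The block has a Slater point, that is, some $s\in P_k$ with $g_{kj}(s)<0$ for all $j$.

**(b)** KKT multipliers exist, that is, $x-y=\sum_i\mu_ia_i$ with $\mu_i\ge0$, where the $a_i$ are the gradients at $y$ of the linear and nonlinear inequalities of $C_k$ that are active at $y$.

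Condition (b) is equation (16) of [10]. It is used in the proofs there without being listed in the theorems, and Example 1 shows that it cannot simply be dropped. Since (a) implies (b) by the KKT theorem, regularity is exactly the hypothesis of that proof. We treat (a) directly in order to avoid the KKT theorem. The point $s$ need not satisfy the integrality or global constraints.

**Lemma 1** *If $y$ solves a regular sub-problem (3), then $\|x-y\|\le\|x-z\|$ for every $z\in Q_k(y)$.*

*Proof* (a) Suppose that $\|x-z\|<\|x-y\|$. Choose $\lambda\in(0,1)$ so small that $w=(1-\lambda)z+\lambda s\in P_k$ also satisfies $\|x-w\|<\|x-y\|$. For every $j$ active at $y$, the inclusion $z\in Q_k(y)$ and (2) give

$$\nabla g_{kj}(y)^T(w-y)\le\lambda g_{kj}(s)<0 .$$

A short step from $y$ towards $w$ therefore makes the active $g_{kj}$ negative, and the others stay negative by continuity. So $u=(1-t)y+tw$ lies in $C_k$ for small $t>0$. But $\|x-u\|\le(1-t)\|x-y\|+t\|x-w\|<\|x-y\|$, contradicting the optimality of $y$.

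(b) Since $z\in Q_k(y)$, we have $a_i^T(z-y)\le0$ for all $i$. Hence $(x-y)^T(z-y)\le0$, which gives $\|x-y\|^2\le(x-y)^T(x-z)\le\|x-y\|\,\|x-z\|$. □

**Theorem 1** *Assume that the projection sub-problems for the points $x_k^p$ are regular. If Algorithm 1 stops, it has found a global optimum of (1) or shown that (1) is infeasible. Otherwise $(x^p)$ has a convergent subsequence, and the limit of every such subsequence is a global optimum of (1).*

*Proof* Since $F\subseteq M^p$, an infeasible master problem implies $F=\emptyset$, and every iterate satisfies $c^Tx^p\le v^*$. This settles the case in which the algorithm stops.

Otherwise the iterates, which lie in the compact set $P$, have a convergent subsequence. Let $z$ be the limit of any such subsequence, so that $c^Tz\le v^*$. Each $M^p$ is closed and contains all later iterates, hence contains $z$. By (4), $z\in P\cap Y$ and $z_k\in Q_k(y_k^p)$ for all $k$ and $p$. Lemma 1 gives

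$$\|x_k^p-y_k^p\|\le\|x_k^p-z_k\|. \tag{5}$$

Along the subsequence the right-hand side tends to zero, so $y_k^p\to z_k$. As $C_k$ is closed, $z_k\in C_k$. Thus $z\in F$, and $z$ is optimal. □

The next theorem contains [10, Theorem 2]. Its last assertion is an addition, obtained by an argument similar to [12, Lemma 5].

**Theorem 2** *Assume that in Algorithm 2 the projection sub-problems for the points $x_k^p$ are regular and every call of an auxiliary procedure terminates.*

1. *If the algorithm stops, it has shown that (1) is infeasible or it returns a feasible point of value at most $v^*+\varepsilon$. For $\varepsilon=0$ this point is a global optimum.*
2. *Otherwise $(x^p)$ has a convergent subsequence, and the limit of every such subsequence is a global optimum of (1).*
3. *If $\varepsilon>0$ and the NLPs of step 1 are solved to optimality whenever they are feasible, then the algorithm stops.*

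*Proof* The first assertion follows from $F\subseteq M^p$ and the gap test. The second paragraph of the proof of Theorem 1 used only (4), Lemma 1 and $c^Tx^p\le v^*$, so it also proves the second assertion.

For the third, suppose that the run is infinite, and take a subsequence converging to an optimum $z$. Its terms eventually have the same integer coordinates as $z$. At such an iteration $z$ is feasible for the NLP of step 1, so $\overline v=v^*$ from then on. Along the subsequence $\overline v-c^Tx^p\to0$. The test in step 3 is therefore eventually passed, a contradiction. □

*Remark 1* Under (a), no inner product was used to measure distances. If every block has a Slater point, both theorems therefore hold for any norm in (3), for example $\ell_1$ or $\ell_\infty$, and for any choice among the nearest points.

## 5 The role of regularity

Classical OA can stall when constraint qualifications fail, see Tamm and Kronqvist [12]. The same is true of DECOA, even if $C_k$ has interior points.

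*Example 1* Minimize $-x$ over $x\in[-1,1]$ subject to $g(x)=\max\{0,x\}^2\le0$. The function $g$ is convex and continuously differentiable, and $F=[-1,0]$. The first master solution is $1$ and its projection is $0$. Since $g'(0)=0$, the cut is $0\le0$. Algorithm 1 repeats the infeasible point $1$ forever.

The step in Lemma 1(a) also identifies the blocks in which such a failure is possible. Let

$$D_k=\bigcap_{y\in C_k}Q_k(y)\ \supseteq\ C_k$$

be the set that remains when the cuts at all points of $C_k$ are imposed.

**Proposition 1**

1. *If $D_k=C_k$, the conclusion of Lemma 1 holds for every sub-problem (3) of block $k$. Hence regularity in Theorems 1 and 2 may be replaced by the condition $D_k=C_k$ for all $k$.*
2. *If $D_k\ne C_k$, there is a feasible problem (1), with $(P_k,G_k)$ as its only block and without integer variables, on which Algorithm 1 repeats an infeasible point forever.*

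*Proof* 1. Call $g_{kj}$ *flat* if it vanishes on all of $C_k$. We first show that one cut of a flat constraint implies all its other cuts on $P_k$. This is a variant of the fact that the gradient of a convex function is constant on its set of minimizers [9].

Let $g$ be flat, let $y,y'\in C_k$, and put $\ell(u)=\nabla g(y')^T(u-y')$. Since $g$ vanishes on the segment from $y'$ to $y$, we have $\ell(y)=0$. For $u\in P_k$ and $0<t\le1$, inequality (2) gives

$$t\,\ell(u)=\ell(y+t(u-y))\le g(y+t(u-y)).$$

Dividing by $t$ and letting $t\to0$ yields $\ell(u)\le\nabla g(y)^T(u-y)$. So every point of $Q_k(y)$ satisfies all cuts of all flat constraints.

For each non-flat constraint choose a point of $C_k$ where it is negative. Let $s$ be the average of these points, or any point of $C_k$ if all constraints are flat. Then $s\in C_k$, and every non-flat constraint is negative at $s$.

Now let $y$ solve (3), and suppose that some $z\in Q_k(y)$ is closer to $x$ than $y$ is. Apply the proof of Lemma 1(a) to the non-flat constraints. It produces a convex combination $u$ of $y$, $z$ and $s$ that is closer to $x$ than $y$ is and satisfies these constraints. By (2), it satisfies all their cuts. Since $y,z,s\in Q_k(y)$, also $u\in Q_k(y)$, so $u$ satisfies all cuts of the flat constraints as well. Thus $u\in D_k=C_k$, contradicting the optimality of $y$. The theorems use regularity only through Lemma 1, so they follow as before.

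2. Take $x\in D_k\setminus C_k$ and $y\in C_k$. Let $P$ be the segment from $x$ to $y$, and let $c=y-x$. Then $y$ is feasible, while the infeasible point $x$ is the unique minimizer of the objective on $P$. No cut removes $x$, so $x^p=x$ for all $p$. □

## 6 Conclusions and future work

For exactly solved master problems and exact, regular projections, the convergence of DECOA follows from the single inequality (5). The same argument covers the basic and the full algorithm and, given Slater points, every norm. Since solvers return only approximate projections and active sets, a natural next step is a version of (5) that accounts for these errors.
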